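# Multi-Armed Bandits with Correlated Arms: A Counting Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Chaudhari, Joshi and Yağan showed that their C-UCB algorithm for correlated bandits pulls each non-competitive arm $O(1)$ times in expectation, and every other sub-optimal arm $O(\log T)$ times. We give a short proof of this result, including its explicit bounds. The proof consists of two applications of Hoeffding's inequality and one deterministic count, and it needs no tail bound on the number of pulls. For $K$ arms, it improves the leading term of the bound for a non-competitive arm by a factor of $K/2$. The same count extends their guarantee for Thompson sampling from two arms to any number of arms.

## 1. Introduction

### 1.1 Background and Motivation

**Classical Multi-armed Bandits.** A player repeatedly chooses among $K$ arms with unknown reward distributions and tries to earn nearly as much as the best arm. Without side information, a consistent policy must in general try every sub-optimal arm $\Omega(\log T)$ times in $T$ rounds [2]. UCB [3] and Thompson sampling [4] attain this order.

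**Correlated Multi-Armed Bandits.** In the model of Gupta, Chaudhari, Joshi and Yağan [1], the player also knows upper bounds on the conditional mean of one arm given the reward of another. Their C-UCB algorithm uses these *pseudo-rewards* to screen out arms before applying UCB. Their main result is that the *non-competitive* arms, those that samples of the best arm can rule out, contribute only bounded regret. It has since been applied to age-of-information scheduling [5].

The difficulty is that screening uses an arm's samples only while that arm holds at least a $1/K$ share of all pulls. The proof in [1] therefore bounds the probability that the best arm falls below this share. We show that this probability need not be estimated at all.

### 1.2 An Illustrative Example

Take three arms with binary rewards, where arm 1 is best and has mean $0.8$. Suppose the conditional mean of arm 3 is known to be at most $0.6$ when arm 1 succeeds, and at most $0.5$ when it fails. Samples of arm 1 then reveal that arm 3 has mean at most $0.58$, so arm 3 is non-competitive.

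Give each sub-optimal arm an allowance of $t/6$ pulls at time $t$. A pull beyond the allowance is a rare event under UCB. Now suppose that at time 600, arm 3 escapes screening because arm 1 has fewer than 200 pulls. The other two arms then have more than 400 pulls, while their allowances cover at most 200. Thus the rare pulls already outnumber the ordinary ones, and it is enough to count the rare ones.

### 1.3 Main Contributions and Organization

**i) A short proof of the regret bound.** Sections 2 and 3 recall the model and the algorithm. Section 4 states the explicit form of the following result, and Appendices B–D prove it from Hoeffding's inequality alone.

**Proposition 1 (Upper Bound on Expected Regret [1]).** *If $C$ arms are competitive, counting the best arm, then C-UCB satisfies*
$$\mathbb E[Reg(T)]\le (C-1)\cdot O(\log T)+O(1).$$

**ii) A sharper constant.** The bound in [1] for one non-competitive arm is at least $Kt_0+3$, where $t_0$ is a threshold determined by the gaps. We obtain $2t_0+3$, and a bound of the same form for all non-competitive arms together.

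**iii) Thompson sampling with any number of arms.** Appendix E, which the main proof does not use, removes the restriction $K=2$ from the analysis of C-TS in [1].

## 2. Problem Formulation

### 2.1 Correlated Multi-Armed Bandit Model

There are $K\ge2$ arms. The reward vector $(R_1,\dots,R_K)$ is drawn independently in each round from a fixed joint distribution. In round $t$ the player pulls an arm $k_t$ and sees only its reward. Equivalently, each arm has an i.i.d. sequence of rewards, and its $n$th pull reveals the $n$th term [6, Section 4.6].

Let $\mu_k=\mathbb E[R_k]$, and let $k^*$ be the unique best arm. Write $\mu^*=\mu_{k^*}$, $\Delta_k=\mu^*-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. If $n_k(t)$ counts the pulls of arm $k$ in the first $t$ rounds, the regret is
$$Reg(T)=\sum_{k\ne k^*}\Delta_k\,n_k(T).$$

**Definition 1 (Pseudo-Reward).** The player knows functions $s_{k,\ell}$ such that $\mathbb E[R_k\mid R_\ell=r]\le s_{k,\ell}(r)$ and $s_{\ell,\ell}(r)=r$.

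As in the analysis of [1], rewards and pseudo-rewards take values in $[0,1]$. The expected pseudo-rewards satisfy
$$\phi_{k,\ell}:=\mathbb E[s_{k,\ell}(R_\ell)]\ge\mu_k. \tag{1}$$

### 2.2 Comparison with earlier analyses

1. **The original proof.** The analysis of C-UCB in [1] uses eight lemmas (Lemmas 1–3 and 5–9). It splits each round according to the most pulled arm, bounds $\Pr(n_k(t)\ge t/K)$ by a telescoping recursion, and sums that bound over $t$. Our Lemma 2 replaces these three steps. The companion papers [7, 8] prove bounds of the same form for related models.
2. **Structured bandits.** Lattimore and Munos [9] obtain bounded regret from the principle that few sub-optimal pulls force many optimal ones. They also go through a tail bound on $n_k(t)$, following [10]. If $p_t$ is the probability of an error at time $t$, summing such tail bounds calls for $\sum_t t\,p_t<\infty$. Our count needs only $\sum_t p_t<\infty$.
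3. **Borrowed ideas.** Lemma 1 uses the midpoint threshold of [1, Lemma 5] and lets it do the work of Lemmas 6 and 7 of that paper as well. Lemma 3 and the proof of Theorem 2 are the standard UCB argument of [3], as in [1]. The Thompson sampling estimates follow [4]. A related idea, controlling the most pulled arm by counting the rounds that the best arm loses, appears in Chan's analysis of subsampling policies [11]. We have not seen Lemma 2 itself elsewhere.

## 3. The C-Bandit Algorithms

*Time $t$* means the moment after $t$ rounds, so the arm pulled at time $t$ is $k_{t+1}$. Let $\hat\phi_{k,\ell}(t)$ be the average of $s_{k,\ell}$ over the $n_\ell(t)$ rewards seen from arm $\ell$. In particular, $\hat\mu_\ell(t)=\hat\phi_{\ell,\ell}(t)$ is the empirical mean. The first pull is arbitrary. At each time $t\ge1$, the algorithms of [1] take three steps, breaking ties arbitrarily.

**Step 1: Find the significant arms.** Let $\mathcal S_t=\{\ell:n_\ell(t)\ge t/K\}$, which is never empty. Let $k^{\rm emp}(t)$ maximize $\hat\mu_\ell(t)$ over $\mathcal S_t$.

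**Step 2: Screen the arms.** The set of candidates is
$$\mathcal B_t=\{k^{\rm emp}(t)\}\cup\Big\{k:\ \min_{\ell\in\mathcal S_t}\hat\phi_{k,\ell}(t)\ge\hat\mu_{k^{\rm emp}(t)}(t)\Big\}.$$

**Step 3: Run a bandit rule on the candidates.** C-UCB pulls the arm of $\mathcal B_t$ with the largest index
$$I_k(t)=\hat\mu_k(t)+\sqrt{\frac{2\log t}{n_k(t)}},$$
where $I_k(t)=\infty$ if $n_k(t)=0$. For binary rewards, C-TS with Beta priors pulls the arm of $\mathcal B_t$ with the largest of the independent samples
$$Z_k(t)\sim{\rm Beta}(1+\text{successes of }k,\ 1+\text{failures of }k).$$

## 4. Regret Analysis and Bounds

### 4.1 Competitive and Non-competitive arms

**Definition 2.** The *pseudo-gap* of arm $k$ is $\tilde\Delta_k=\mu^*-\phi_{k,k^*}$. The arm is *non-competitive* if $\tilde\Delta_k>0$, and *competitive* otherwise. The competitive arms, which include $k^*$, form a set $\mathcal C$ of size $C$.

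For a set $\mathcal N$ of non-competitive arms, put
$$\varepsilon=\min\big(\{\Delta_{\min}\}\cup\{\tilde\Delta_k:k\in\mathcal N\}\big),\qquad 
t_0=t_0(\mathcal N)=\inf\Big\{\tau\ge2:\ \varepsilon\ge4\sqrt{\tfrac{2K\log\tau}{\tau}}\Big\}.$$
For $\mathcal N=\{k\}$, this is the threshold $t_0$ of [1].

### 4.2 Regret Bounds

**Theorem 1 (Expected Pulls of Non-competitive Arms).** *For every set $\mathcal N$ of non-competitive arms and every $T\ge1$, C-UCB satisfies*
$$\sum_{k\in\mathcal N}\mathbb E[n_k(T)]\le 2t_0(\mathcal N)+3.$$

**Theorem 2 (Expected Pulls of a Competitive Arm).** *For every $k\ne k^*$, competitive or not, and every $T\ge1$, C-UCB satisfies*
$$\mathbb E[n_k(T)]\le U_k(T):=\frac{8\log T}{\Delta_k^2}+1+\frac{\pi^2}{3}+\sum_{t=1}^T2Kt\exp\Big(-\frac{t\Delta_{\min}^2}{2K}\Big).$$

Multiplying by the gaps and summing gives the explicit form of Proposition 1.

**Corollary 1 (Upper Bound on Expected Regret).** *C-UCB satisfies*
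$$\mathbb E[Reg(T)]\le\sum_{k\in\mathcal C\setminus\{k^*\}}\Delta_kU_k(T)+\sum_{k\notin\mathcal C}\Delta_k\big(2t_0(\{k\})+3\big)=(C-1)\cdot O(\log T)+O(1).$$

**Theorem 3 (C-TS).** *For binary rewards and every $K\ge2$, C-TS with Beta priors has $\mathbb E[n_k(T)]=O(\log T)$ for every $k\ne k^*$, and $\mathbb E[n_k(T)]=O(1)$ for every non-competitive $k$.*

### 4.3 Proof Sketch

**i) Screening rarely fails (Lemma 1).** With high probability it keeps the best arm, and it removes all of $\mathcal N$ if the best arm is significant.

**ii) Pulls of $\mathcal N$ are charged to irregular times (Lemma 2).** A time is irregular if its pull takes a sub-optimal arm beyond the allowance $t/(2K)$, or selects an arm of $\mathcal N$ while the best arm is significant. In any sequence of pulls, $\mathcal N$ is pulled at most twice as often as there are irregular times.

**iii) UCB rarely exceeds the allowance (Lemma 3).** Together with (i), this shows that a time $t\ge t_0$ is irregular with probability at most $t^{-2}$.

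### 4.4 Discussion on Regret Bounds

**Recovering the original bounds.** Theorem 2 has exactly the bound of [1, Theorem 2]. The bound of [1, Theorem 1] is
$$Kt_0+K^3\sum_{t=Kt_0}^T2\Big(\frac tK\Big)^{-2}+\sum_{t=1}^T3t^{-3}.$$
Its first term is at least $2t_0$ and its last is at least $3$. It therefore follows, for every $T$, from our Theorem 1 with $\mathcal N=\{k\}$.

**Bounded regret.** If $C=1$, take $\mathcal N$ to be all sub-optimal arms. The expected regret is then at most $2t_0+3=O(K\varepsilon^{-2}\log(K/\varepsilon))$.

**Scope.** Corollary 1 of [1] also names C-TS, but its constants are derived only for C-UCB. The argument given there for C-TS is the case $K=2$ of Theorem 3. We make no claim about the version of C-TS with Gaussian samples, and we do not revisit the separate lower bound of [1].

## 5. Conclusion

If the best arm has too few pulls to be used in screening, then most sub-optimal pulls so far were irregular. This observation reduces the bounded-regret property of C-UCB to an expected count of errors.

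**Other bandit rules.** Lemmas 1 and 2 do not depend on Step 3. To obtain bounded pulls of non-competitive arms under another rule, it suffices to show that it makes finitely many pulls beyond the allowance in expectation.

## Appendix A. Standard Results from Previous Works

**Fact 1 (Hoeffding's inequality [12]).** *Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. For $a\ge0$, each of $\Pr(\bar X\ge\mu+a)$ and $\Pr(\bar X\le\mu-a)$ is at most $e^{-2na^2}$.*

When the sample size is the random number $n_\ell(t)\ge1$, we apply Fact 1 to each of its at most $t$ possible values and take a union bound.

## Appendix B. Results for any C-Bandit Algorithm

Fix $\mathcal N$, possibly empty, and the corresponding $\varepsilon$.

**Lemma 1 (Screening).** *For $t\ge1$, let $F_t$ be the event that at least one of the following fails:*

- *(a) $k^*\in\mathcal B_t$;*
- *(b) if $n_{k^*}(t)\ge t/K$, then $\mathcal B_t\cap\mathcal N=\emptyset$.*

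*Then $\Pr(F_t)\le(2K+|\mathcal N|)\,t\,e^{-t\varepsilon^2/(2K)}$.*

*Proof.* Put $\theta=\mu^*-\varepsilon/2$ and consider the inequalities
$$\hat\mu_\ell(t)<\theta\quad\text{for }\ell\in\mathcal S_t\setminus\{k^*\},\tag{2}$$
$$\hat\phi_{k^*,\ell}(t)>\theta\quad\text{for }\ell\in\mathcal S_t,\tag{3}$$
$$\hat\phi_{k,k^*}(t)<\theta\quad\text{for }k\in\mathcal N,\text{ if }k^*\in\mathcal S_t.\tag{4}$$
Fewer than $2K+|\mathcal N|$ averages can appear here, and each appears only when it has at least $t/K$ samples. By (1) and the choice of $\varepsilon$, each corresponding true mean lies on the required side of $\theta$, at distance at least $\varepsilon/2$. By Fact 1, each average causes a violation with probability at most $te^{-t\varepsilon^2/(2K)}$.

It remains to derive (a) and (b) from (2)–(4). If $k^{\rm emp}(t)=k^*$, then (a) is immediate. Otherwise $\hat\mu_{k^{\rm emp}(t)}(t)<\theta<\min_{\ell\in\mathcal S_t}\hat\phi_{k^*,\ell}(t)$, which again gives (a).

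If $k^*\in\mathcal S_t$, then $\hat\mu_{k^*}(t)>\theta$ by (3), so $k^{\rm emp}(t)=k^*$ by (2). Now (4) excludes every arm of $\mathcal N$ from $\mathcal B_t$, which gives (b). ∎

Call a time $t\ge0$ *regular* if both of the following hold, and *irregular* otherwise:

- **(R1)** if $k_{t+1}=\ell\ne k^*$, then $n_\ell(t+1)\le t/(2K)$;
- **(R2)** if $k_{t+1}\in\mathcal N$, then $n_{k^*}(t)<t/K$.

We use the same words for the pull made at that time.

**Lemma 2 (Counting).** *For any sequence of pulls, if $W$ of the times $0,\dots,T-1$ are irregular, then $\sum_{k\in\mathcal N}n_k(T)\le2W$.*

*Proof.* It suffices to show that $\mathcal N$ receives at most $W$ regular pulls before time $T$. If it receives any, let $t$ be the time of the last one, and put $m=(K-1)t/(2K)$.

By (R1), each regular pull of a sub-optimal arm at times $0,\dots,t$ raises that arm's count to a new positive integer that is at most $t/(2K)$. So there are at most $m$ such pulls, and they include all the regular pulls of $\mathcal N$.

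By (R2), more than $t-t/K=2m$ sub-optimal pulls precede time $t$. More than $m$ of these must be irregular, so $m<W$. ∎

## Appendix C. Algorithm specific results for C-UCB

For $\ell\ne k^*$ and $t\ge1$, define the event
$$G_{\ell,t}=\Big\{k^*\in\mathcal B_t,\quad k_{t+1}=\ell,\quad n_\ell(t)>\frac{8\log t}{\Delta_\ell^2}\Big\}.$$

**Lemma 3.** *Under C-UCB, $\Pr(G_{\ell,t})\le2t^{-3}$.*

*Proof.* On $G_{\ell,t}$ we have $I_{k^*}(t)\le I_\ell(t)<\infty$, so both arms have been pulled. Writing $w_j=\sqrt{2\log t/n_j(t)}$, we also have $2w_\ell<\Delta_\ell$. Hence
$$\hat\mu_\ell(t)>\mu_\ell+w_\ell\quad\text{or}\quad\hat\mu_{k^*}(t)<\mu^*-w_{k^*},$$
since otherwise $I_\ell(t)\le\mu_\ell+2w_\ell<\mu^*\le I_{k^*}(t)$. By Fact 1, each alternative has probability at most $t\cdot t^{-4}$. ∎

## Appendix D. Regret Bounds for C-UCB

**Proof of Theorem 1.** Since $\varepsilon\le1$, the definition of $t_0$ gives $t_0\ge32K\log2>22K$. The function $(\log\tau)/\tau$ decreases for $\tau\ge e$, so every $t\ge t_0$ satisfies $\log t\le t\varepsilon^2/(32K)$. For such $t$,
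$$1+\frac{8\log t}{\Delta_{\min}^2}\le\frac t{4K}+\frac t{4K}=\frac t{2K}
\qquad\text{and}\qquad e^{-t\varepsilon^2/(2K)}\le t^{-16}.\tag{5}$$

Suppose $t\ge t_0$ and that neither $F_t$ nor any $G_{\ell,t}$ occurs. By (a), a sub-optimal arm $\ell$ can be pulled at time $t$ only if $n_\ell(t)\le8\log t/\Delta_\ell^2$, so (5) gives (R1). Property (b) gives (R2). By Lemmas 1 and 3, therefore,
$$\Pr(t\text{ is irregular})\le3Kt^{-15}+2Kt^{-3}\le 5Kt^{-3}\le t^{-2}\qquad(t\ge t_0).$$
At most $t_0+1$ times precede $t_0$. Thus $\mathbb E[W]\le t_0+1+\sum_{t\ge t_0}t^{-2}\le t_0+3/2$, and Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** Take $\mathcal N=\emptyset$, so that $\varepsilon=\Delta_{\min}$. At most $1+8\log T/\Delta_k^2$ pulls of arm $k$ are made while $n_k(t)\le8\log T/\Delta_k^2$. Any other pull of $k$ at a time $t<T$ has $t\ge1$ and implies $F_t\cup G_{k,t}$. By Lemmas 1 and 3,
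$$\mathbb E[n_k(T)]\le1+\frac{8\log T}{\Delta_k^2}+\sum_{t=1}^T\Big(2Kt\,e^{-t\Delta_{\min}^2/(2K)}+2t^{-3}\Big).$$
Finally, $\sum_t2t^{-3}\le\sum_t2t^{-2}=\pi^2/3$. ∎

## Appendix E. Regret analysis for the C-TS Algorithm

**Proof of Theorem 3.** Define $G_{\ell,t}$ with $18$ in place of $8$. It suffices to show that
$$\sum_{t\ge1}\Pr(G_{\ell,t})<\infty\qquad\text{for every }\ell\ne k^*.\tag{6}$$
Indeed, the proof of Theorem 2 then gives $\mathbb E[n_k(T)]\le18\log T/\Delta_k^2+O(1)$. Moreover, $1+18\log t/\Delta_{\min}^2\le t/(2K)$ for all large $t$, and such a time is regular unless $F_t$ or some $G_{\ell,t}$ occurs. So $\mathbb E[W]=O(1)$, and Lemma 2 bounds the pulls of the non-competitive arms.

We prove (6) by the method of Agrawal and Goyal [4], checking that screening does not affect it. Put $\delta=\Delta_\ell/3$ and $y=\mu_\ell+2\delta\in(0,\mu^*)$. By the Beta–binomial identity, an arm with $s$ successes in $n$ pulls has a sample above $y$ with probability
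$$p_n(s)=\Pr({\rm Bin}(n+1,y)\le s).$$
We split $G_{\ell,t}$ according to the sample of arm $\ell$.

*The part with $Z_\ell(t)>y$.* Here $n=n_\ell(t)>2\log t/\delta^2$. By Fact 1, the probability that this holds together with $\hat\mu_\ell(t)>\mu_\ell+\delta$ is at most $t^{-3}$. If instead $\hat\mu_\ell(t)\le\mu_\ell+\delta=y-\delta$, the conditional probability of $Z_\ell(t)>y$ is at most
$$\Pr\big({\rm Bin}(n,y)\le n(y-\delta)\big)\le e^{-2n\delta^2}\le t^{-4}.$$
Both bounds are summable.

*The part with $Z_\ell(t)\le y$.* Let $X_n\sim{\rm Bin}(n,\mu^*)$ count the successes among the first $n$ rewards of $k^*$. Condition on the history and on $\mathcal B_t$, with $k^*\in\mathcal B_t$. Let $p=p_n(X_n)$ for $n=n_{k^*}(t)$, and let $q$ be the probability that all candidates other than $k^*$ have samples at most $y$.

Arm $\ell$ is pulled with $Z_\ell(t)\le y$ with probability at most $(1-p)q$, while $k^*$ is pulled with probability at least $pq$. The first probability is thus at most $1/p-1$ times the second. Since $k^*$ is pulled at most once for each value of $n_{k^*}(t)$, this part contributes to (6) at most
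$$\sum_{n\ge0}\mathbb E\Big[\frac1{p_n(X_n)}-1\Big].\tag{7}$$

To see that (7) is finite, let
$$\rho(z)=\Big(\frac{\mu^*}{y}\Big)^z\Big(\frac{1-\mu^*}{1-y}\Big)^{1-z}.$$
The strict weighted AM–GM inequality gives $\rho(y)<1$, so we can fix $z\in(y,1)$ with $\rho(z)<1$. Let $f_{n,u}$ be the mass function of ${\rm Bin}(n,u)$, and let $n\ge1$.

- If $s<zn$, then $p_n(s)\ge(1-y)f_{n,y}(s)$ and $f_{n,\mu^*}(s)/f_{n,y}(s)\le\rho(z)^n$.
- If $s\ge zn$, then $1-p_n(s)\le\Pr({\rm Bin}(n,y)\ge s)\le e^{-2n(z-y)^2}$.

Hence the $n$th term of (7) is at most
$$\frac{n\,\rho(z)^n}{1-y}+\frac1{e^{2n(z-y)^2}-1},$$
which is summable. The term $n=0$ equals $y/(1-y)$. This proves (6). ∎
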